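# Polynomial-Time Gaussian Covering and Packing in Acyclic Networks by Compressed Coding and Analog Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Achievability proofs for Gaussian networks usually rest on two exhaustive searches. Encoders search several codebooks jointly for correlated codewords (covering), and decoders search several codebooks jointly for the transmitted ones (packing). We show that both searches can be avoided. The setting is any acyclic linear network with white Gaussian noise and jointly Gaussian sources. The scheme may be any design with jointly Gaussian auxiliary variables and linear symbol maps that satisfies the covering inequalities, and satisfies the packing inequalities with margin $\epsilon$ per codebook. Superposition, binning, non-unique decoding and hybrid analog-digital mappings are allowed.

Every such design is converted into a code with the same message rates, and with powers and distortions within a factor $1\pm\epsilon$, at the price of a fraction $\epsilon$ of extra channel uses. Block length and running time are polynomial in the number of nodes, antennas and auxiliary variables, in $1/\epsilon$, and in a bound on the rates and mutual informations of the design. The code uses public randomness, and time is counted in real arithmetic operations.

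**Index Terms**—Compressed coding, analog spatial coupling, area theorem, network information theory, covering and packing, polar codes.

## I. Introduction

The building block of this paper is the compressed-coding map

$$\mathbf x=\mathbf A\mathbf c, \tag{1}$$

where $\mathbf c$ is a codeword of a low-rate binary code and $\mathbf A$ is a Gaussian matrix. Liang, Liang, Ma and Ping [1] showed that (1) approaches point-to-point Gaussian capacity, assuming that state evolution remains valid when a decoder is placed inside approximate message passing. Their simulations also suggest that analog spatial coupling makes (1) universal and lets separate users share one coupled chain. This raises the question of whether coupled compressed codes can replace random Gaussian codebooks in general networks.

The random-coding theory of networks is organized around covering and packing lemmas [2]. Lee and Chung [3] combined them into one bound for acyclic networks, and related frameworks appear in [4], [5]. Marton coding, Han–Kobayashi coding, Berger–Tung coding, multiple descriptions, hybrid coding and noisy network coding [6] all have this form. The resulting algorithms take exponential time.

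Codes of lower complexity have been developed for particular problems. Concatenation gives time polynomial in the block length for a fixed Gaussian relay network, but keeps a random inner code for the whole network [7]. Layered decoding reduces the joint search in unicast relay networks [8]. Polar codes [9]–[11] have been adapted to broadcast channels [12] and interference networks [13]. Sliding-window superposition [14] and the constructions of [15] assemble certain network codes from point-to-point ones. Sparse regression codes support binning and superposition under optimal encoding and decoding [16]. We know of no earlier result for a general class of covering and packing schemes whose cost is polynomial in both the network size and the inverse gap.

We obtain the following results.

- Every Gaussian design with a positive margin, as defined in Section II, has a polynomial-time implementation (Theorem 1). An encoder or decoder may face exponentially many inequalities, yet it handles one binary codeword at a time.
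- A two-sided area property holds for any number of coupled streams (Theorem 2). One side turns the packing inequalities into a decoding order. The other side, applied backward in time, turns the covering inequalities into an encoding order.
- After compression by (1), all encoding and decoding steps for a stream can use one nested polar code. The analysis is non-asymptotic and needs no state evolution assumption.
- The transmitted code does not depend on the nodes that only receive. It serves any such node that meets the hypotheses of Theorem 1 (Corollary 1).

Several ingredients are borrowed. Diagonal layering goes back to Foschini [17] and is used for several users in [14], [18]. Layering a low-rate base code appears in [19], and quantization by geometrically weighted Gaussian layers in [16]. Our area property is modeled on the one in [1] and on the shift argument of [20]. We also use nested polar codes [10], Gaussian conditioning [21] and randomized smoothing [22].

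The design is an input to the construction, and we do not optimize it. The polynomial has a large degree, so the result concerns complexity and is not a practical proposal.

## II. Gaussian Designs

Rates are in nats, all Gaussian variables have mean zero, and $h$ denotes differential entropy. For a set $T$ we write $U_T=(U_k)_{k\in T}$ and $R(T)=\sum_{k\in T}R_k$.

### A. Network Model

Nodes $\nu=1,2,\dots$ act in order. Node $\nu$ has an input vector $X_\nu$, whose entries we call antennas, and observes

$$Y_\nu=\Big(S_\nu,\ \sum_{\nu'<\nu}H_{\nu\nu'}X_{\nu'}+Z_\nu\Big). \tag{2}$$

The sources $(S_\nu)$ are jointly Gaussian with arbitrary covariance. The noises $Z_\nu$ are standard Gaussian, independent of each other and of the sources. The gain matrices are arbitrary, and any of these vectors may be empty. The network is memoryless, and each node sees its whole received block before forming its input block.

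A node may be declared to *continue* an earlier node, meaning that it has access to all of that node's data. This represents one device acting in several blocks, as in block-Markov or interactive schemes.

### B. Covering and Packing

A *Gaussian design* has finitely many codebooks $k$. Each has a nondegenerate Gaussian vector $U_k$, a message rate $R_k\ge0$, a search rate $\hat R_k\ge0$, and a set $\mathcal P_k$ of ancestors on which it is superposed. Ancestry is a strict partial order. A set of codebooks is *closed* if it contains the ancestors of its members.

Node $\nu$ has four sets of codebooks.

- It *owns* $\mathcal E_\nu$. These sets partition the codebooks, and message $k$ originates at the owner of $k$.
- It *inherits* $\mathcal I_\nu$. If $\nu$ continues $\nu'$, then $\mathcal I_\nu=\mathcal I_{\nu'}\cup\mathcal D_{\nu'}\cup\mathcal E_{\nu'}$, and $(Y_{\nu'},U_{\mathcal D_{\nu'}},U_{\mathcal E_{\nu'}})$ is appended to $Y_\nu$. Otherwise $\mathcal I_\nu=\emptyset$.
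- It *decodes* $\mathcal D_\nu$, using a set $\mathcal B_\nu\supseteq\mathcal D_\nu$ in non-unique decoding. Members of $\mathcal B_\nu$ are owned by earlier nodes and lie outside $\mathcal I_\nu$.

The sets $\mathcal I_\nu\cup\mathcal D_\nu$, $\mathcal I_\nu\cup\mathcal B_\nu$ and $\mathcal I_\nu\cup\mathcal D_\nu\cup\mathcal E_\nu$ must be closed.

Put $O_\nu=(Y_\nu,U_{\mathcal D_\nu})$. The vector $U_{\mathcal E_\nu}$ is a linear function of $O_\nu$ plus a Gaussian innovation $\Xi_\nu$. The innovations are independent of each other and of the sources and noises. The input $X_\nu$ and any source estimates are linear functions of $(O_\nu,U_{\mathcal E_\nu})$. Gains are scaled so that every antenna has variance at most one.

The design has *margin* $\epsilon$ if the following conditions hold at every node.

*Covering.* For every $T\subseteq\mathcal E_\nu$ such that $\mathcal I_\nu\cup\mathcal D_\nu\cup T$ is closed,

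$$\hat R(T)\ge\sum_{k\in T}h(U_k|U_{\mathcal P_k})-h(U_T|O_\nu). \tag{3}$$

*Packing.* For every $T\subseteq\mathcal B_\nu$ that meets $\mathcal D_\nu$ and for which $\mathcal I_\nu\cup(\mathcal B_\nu\setminus T)$ is closed,

$$R(T)+\hat R(T)+\epsilon|T|\le\sum_{k\in T}h(U_k|U_{\mathcal P_k})-h(U_T|U_{\mathcal B_\nu\setminus T},Y_\nu). \tag{4}$$

These are the usual random-coding conditions [2], [3], in the form where every codebook has an index of its own.

The *size* of the design is the number of nodes plus the total dimension of all $S_\nu$, $Z_\nu$, $X_\nu$ and $U_k$. Define

$$\Phi(T|O)=\sum_{k\in T}h(U_k)-h(U_T|O). \tag{5}$$

The *range* of the design is the largest of the numbers $R_k$, $\hat R_k$, $\Phi(\mathcal E_\nu|O_\nu)$ and $\Phi(\mathcal B_\nu|Y_\nu)$. It plays the role of the logarithm of a signal-to-noise ratio (SNR).

### C. Main Result

An operation is an arithmetic operation, a comparison, an evaluation of an elementary function or of the Gaussian distribution function, or a draw of a uniform or Gaussian sample.

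**Theorem 1.** There are absolute constants $C,c_0>0$ with the following property. Let a Gaussian design have size at most $K$, range at most $\Lambda$ with $\Lambda\ge1$, and margin $\epsilon\in(0,1]$. For every $m\ge(2K\Lambda/\epsilon)^C$ there are a block length $n\in[m,4m]$ and a code with public randomness as follows.

The code handles $n$ source samples in $n$ channel uses, plus at most $\epsilon n$ extra uses in each of which at most one antenna is active and sends $\pm1$. Codebook $k$ carries an independent uniform message of $\lceil nR_k/\ln2\rceil$ bits, and its owner produces a length-$n$ sequence $\mathbf u_k$. In the $n$ main uses, inputs and estimates are formed by applying the linear maps of the design symbol by symbol. With probability at least $1-\exp(-n^{c_0})$:

1. Every node $\nu$ recovers message $k$ and the sequence $\mathbf u_k$ for all $k\in\mathcal D_\nu$.
2. For every linear combination $V$ of the entries of the sources, noises and vectors $U_k$, the same combination $\mathbf v$ of the sequences satisfies
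$$(1-\epsilon)\,\mathrm E V^2\le\|\mathbf v\|^2/n\le(1+\epsilon)\,\mathrm E V^2 .$$

Construction, encoding and decoding take at most $n^C$ operations.

Part 2 covers all transmit powers and mean squared errors. The proof occupies the rest of this section and Sections III–V. Throughout, "poly" denotes a quantity bounded by a fixed power of $2K\Lambda/\epsilon$.

### D. Three Preparations

The first step removes superposition by appending to each $U_k$ a very accurate noisy copy of its ancestors.

**Lemma 1.** It suffices to prove Theorem 1 when every $\mathcal P_k$ is empty and every $U_k$ has identity covariance.

*Proof:* See Appendix A. ∎

We assume this from now on. All sets are then closed, and the right sides of (3) and (4) are $\Phi(T|O_\nu)$ and $\Phi(T|U_{\mathcal B_\nu\setminus T},Y_\nu)$. The second step replaces non-unique decoding by unique decoding of a subset, as in [23].

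**Lemma 2.** Each $\mathcal B_\nu$ can be shrunk, in polynomial time, to a set that contains $\mathcal D_\nu$ and satisfies

$$R(T)+\hat R(T)+\tfrac\epsilon2|T|\le\Phi(T|U_{\mathcal B_\nu\setminus T},Y_\nu)\quad\text{for all }T\subseteq\mathcal B_\nu. \tag{6}$$

*Proof:* Let $\mathcal B^*$ maximize $\Psi(\mathcal B)=\Phi(\mathcal B|Y_\nu)-R(\mathcal B)-\hat R(\mathcal B)-\epsilon|\mathcal B|/2$ over subsets of $\mathcal B_\nu$. The function $-\Psi$ is submodular, so $\mathcal B^*$ can be found with polynomially many operations [24]. For disjoint sets,
$$\Phi(T\cup T'|Y_\nu)=\Phi(T'|Y_\nu)+\Phi(T|U_{T'},Y_\nu).$$
If $\mathcal B_\nu\setminus\mathcal B^*$ met $\mathcal D_\nu$, then (4) would give $\Psi(\mathcal B_\nu)>\Psi(\mathcal B^*)$. Hence $\mathcal D_\nu\subseteq\mathcal B^*$. The inequality $\Psi(\mathcal B^*)\ge\Psi(\mathcal B^*\setminus T)$ is (6) for $\mathcal B^*$. ∎

From now on $\mathcal B_\nu$ denotes the shrunken set. The range does not increase, because $\Phi\ge0$.

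The third step finds a path for the few bits that start the decoding wave. Put $g_0=\epsilon/(2K^3)$. A link $\nu'\to\nu$ is *strong* if some entry of $H_{\nu\nu'}$ has square at least $g_0$, or if $\nu$ continues $\nu'$. A node *reaches* itself and every node at the end of a path of strong links from it.

**Lemma 3.** If $k\in\mathcal B_\nu$, then the owner of $k$ reaches $\nu$.

*Proof:* See Appendix B. ∎

## III. Analog Spatial Coupling

### A. Geometric Layers

Set

$$\eta=\frac{\epsilon}{100K\Lambda},\quad\lambda=1-\eta,\quad W=\Big\lceil\frac{3\Lambda}{\eta}\Big\rceil,\quad\bar W=KW,\quad p_w=\frac{\eta\lambda^{w-1}}{1-\lambda^W}. \tag{7}$$

Split every scalar entry $U$ of every $U_k$ as

$$U=\sum_{w=1}^W\sqrt{p_w}\,L_w. \tag{8}$$

Here $(L_1,\dots,L_W)$ is standard Gaussian, and its component orthogonal to the unit vector $(\sqrt{p_w})_w$ is independent of all other randomness. List the layers of the entries of $U_k$ one entry after another as $L_{k,1},\dots,L_{k,W_k}$, where $W_k=W\dim U_k\le\bar W$. A layer $L_{k,w}$ is *final* if $W$ divides $w$.

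A *task* is a pair $(\mathcal U,O)$ equal to $(\mathcal E_\nu,O_\nu)$ or $(\mathcal B_\nu,Y_\nu)$. For a task and $b\in\mathbb Z^{\mathcal U}$, let $\mathcal K(b)$ consist of $O$ and the layers $L_{k,w}$ with $k\in\mathcal U$ and $w\le b_k$. Write

$$\gamma(L|\mathcal K)=\operatorname{Var}\mathrm E[L|\mathcal K],\qquad\text{so that}\qquad I(L;\mathcal K)=-\tfrac12\ln\big(1-\gamma(L|\mathcal K)\big).$$

The quantity $\gamma(L|\mathcal K)$ is nondecreasing in $\mathcal K$. Below, $e_k$ is a coordinate vector and $\mathbf 1$ is the all-one vector.

**Lemma 4.** Let $b_k=w-1$ and $\gamma=\gamma(L_{k,w}|\mathcal K(b))$. Then $\gamma\le\eta$. If $L_{k,w}$ is not final, then

$$\gamma\big(L_{k,w+1}\,|\,\mathcal K(b+e_k)\big)=\frac{\lambda\gamma}{1-\gamma}. \tag{9}$$

*Proof:* Let $U$ be the entry containing this layer, and number its layers as in (8). Let $\mathcal J$ consist of $O$ and all other entries of $U_{\mathcal U}$. By the chain rule, $I(U;\mathcal J)\le\Phi(\mathcal U|O)\le\Lambda$. As an observation of $U$, therefore, $\mathcal J$ is equivalent to $U$ plus Gaussian noise of variance $\sigma_0^2\ge e^{-2\Lambda}$, possibly infinite. The layers of the other entries add no information.

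Extend $p_w$ to $w>W$ by (7). Then $\sum_{j>W}p_j=\lambda^W/(1-\lambda^W)\le e^{-2\Lambda}$, so

$$\gamma\le\frac{p_w}{\sum_{j=w}^Wp_j+\sigma_0^2}\le\frac{p_w}{\sum_{j\ge w}p_j}=\eta .$$

For (9), the coefficient vector of $\sqrt\lambda L_w-L_{w+1}$ is orthogonal to $(\sqrt{p_j})_j$. This variable is also uncorrelated with the earlier layers of $U$, so it is independent of $\mathcal K(b)$. Thus $\mathrm E[L_{w+1}|\mathcal K(b)]=\sqrt\lambda\,\mathrm E[L_w|\mathcal K(b)]$. Given $\mathcal K(b)$, the variance of $L_w$ is $1-\gamma$ and its covariance with $L_{w+1}$ is $-\sqrt\lambda\gamma$. The left side of (9) is therefore $\lambda\gamma+\lambda\gamma^2/(1-\gamma)$, which equals the right side. ∎

### B. Area Property

Time is divided into slots. Each codebook $k$ becomes a stream of binary codewords $(k,i)$, coupled by the following rule:

*Codeword $(k,i)$ supplies layer $w$ of stream $k$ in slot $i-w$, for $1\le w\le W_k$.*

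A *state* $a\in\mathbb Z^{\mathcal U}$ means that the codewords $(k,i)$ with $i\le a_k$ are known. In slot $j$ the known variables are then $\mathcal K(a-j\mathbf 1)$. The total predictable variance of the next codeword of stream $k$ is

$$\Gamma_k(a)=\sum_{w=1}^{W_k}\gamma\big(L_{k,w}\,|\,\mathcal K(a-(a_k+1-w)\mathbf 1)\big). \tag{10}$$

This is a cost for an encoder and a resource for a decoder.

Sort the streams by $a_k$ and cut the list at every gap of at least $\bar W$. The pieces are the *clusters* of $a$. Entries within a cluster differ by less than $K\bar W$. For a cluster $T$, let $T^+$ be the union of the clusters above it.

**Theorem 2.** For every task, state $a$ and cluster $T$,

$$2\lambda\,\Phi(T|U_{T^+},O)-\eta K|T|\ \le\ \sum_{k\in T}\Gamma_k(a)\ \le\ 2\,\Phi(T|U_{T^+},O). \tag{11}$$

Moreover, $\Gamma_k(a-e_k)\le\Gamma_k(a)/\lambda+\eta K$ for every $k$.

*Proof:* In every term of (10) with $k\in T$, all layers of $T^+$ are known and no layer of a lower cluster is known. We may thus set $a_l=+\infty$ on $T^+$ and $a_l=-\infty$ on the lower clusters.

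Reveal the layers of $T$ along the path $b=a+j\mathbf 1$, with $j$ increasing through $\mathbb Z$. Between $b$ and $b+\mathbf 1$, reveal the existing layers $L_{k,b_k+1}$, $k\in T$, one at a time. Charge each layer its mutual information with what is already known. The layers of $T$ are an orthogonal transform of $U_T$ together with independent standard Gaussians. By the chain rule, the charges sum to $\Phi(T|U_{T^+},O)$.

The charge of $L_{k,b_k+1}$ is at least $\frac12\gamma(L_{k,b_k+1}|\mathcal K(b))$. These lower bounds sum to $\frac12\sum_{k\in T}\Gamma_k(a)$, which proves the right inequality.

For the left inequality, use $-\ln(1-\gamma)\le\gamma/(1-\gamma)$. By (9) and monotonicity, a non-final layer is charged at most
$$\frac1{2\lambda}\,\gamma\big(L_{k,b_k+2}\,|\,\mathcal K(b+\mathbf 1)\big).$$
These values of $\gamma$ are distinct terms of the sums (10). A final layer is charged at most $\eta/(2\lambda)$, and each stream has at most $K$ final layers. Summing proves the left inequality.

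Finally, for non-final $w$, (9) shows that term $w$ of $\Gamma_k(a-e_k)$ is at most $1/\lambda$ times term $w+1$ of $\Gamma_k(a)$. Each final term is at most $\eta$. ∎

### C. Encoding and Decoding Orders

Let there be $N$ slots, numbered $1,\dots,N$. Stream $k$ then has codewords $i=2,\dots,N+W_k$, and layers that fall outside these slots are omitted. Define

$$\hat\theta_k=\frac{2\hat R_k}{\lambda}+\eta K,\qquad\theta_k=\frac{\hat\theta_k+2R_k+2\eta}{\lambda^7}. \tag{12}$$

Since $\eta\le1/100$, we have $\lambda^{-9}\le1+10\eta$. Hence

$$\frac{\theta_k+\eta K}{2\lambda}\le\frac{R_k+\hat R_k+2\eta K}{\lambda^9}\le R_k+\hat R_k+\frac\epsilon4 . \tag{13}$$

Call $(k,i)$ a *boundary* codeword if $i\le\bar W$ or $i>N-K\bar W$. Each stream has at most $(K+2)\bar W$ of them.

**Theorem 3.** The following orders exist and can be computed in polynomial time.

(a) Node $\nu$ can generate all codewords of $\mathcal E_\nu$ by steps $a\to a+e_k$ with $\Gamma_k(a)\le\hat\theta_k$.

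(b) Starting from $a=\bar W\mathbf 1$, node $\nu$ can reach all non-boundary codewords of $\mathcal B_\nu$ by steps $a\to a+e_k$ with $\Gamma_k(a)\ge\theta_k$. In each step, all layers of the new codeword lie in slots $1,\dots,N$.

*Proof:* For (a), work backward from $a=(N+\bar W)\mathbf 1$. While $\max_ka_k>1$, let $T$ be the highest cluster, so that $T^+=\emptyset$. Theorem 2 and (3) give
$$\sum_{k\in T}\Gamma_k(a-e_k)\le\frac{2\Phi(T|O_\nu)}\lambda+\eta K|T|\le\sum_{k\in T}\hat\theta_k .$$
Some $k\in T$ therefore has $\Gamma_k(a-e_k)\le\hat\theta_k$, and we decrease $a_k$ by one. Only entries above $1-K\bar W$ are decreased, so the process ends after polynomially many steps. Reverse the steps and skip the codewords that have no layer in slots $1,\dots,N$.

For (b), while $\min_ka_k\le N-K\bar W$, let $T$ be the lowest cluster, so that $T^+=\mathcal B_\nu\setminus T$. By (11), (6) and (13),
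$$\sum_{k\in T}\Gamma_k(a)\ge\sum_{k\in T}\theta_k .$$
Choose $k\in T$ with $\Gamma_k(a)\ge\theta_k$ and increase $a_k$ by one. Before this step $\bar W\le a_k\le N$, so the slots $a_k+1-w$ all lie in $1,\dots,N$. ∎

Both orders depend only on the design and not on the data.

## IV. Compressed-Coding Scheme

Let $\delta$ be the largest power of two not exceeding $\bar W^{-11}$. The number $N$ of slots is a power of two and also serves as the length of each binary codeword. A slot has $M=\delta N$ symbols, so $n=\delta N^2$. We choose $N$ so that $n\in[m,4m]$. By taking $C$ large, we may assume that $N$ exceeds any given poly quantity.

### A. The Underlying Code

Let $G$ be standard Gaussian with density $\phi$. Choose $\zeta$ with $\Pr(|G|>\zeta)=\eta$, and let $\operatorname{clip}$ denote clipping to $[-\zeta,\zeta]$. Markov's inequality gives $\zeta\le1/\eta$, and integration by parts gives $\mathrm E[G\operatorname{clip}(G)]=\lambda$.

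Let $\mathsf Q_\rho$ be the symmetric channel with input $c=\pm1$ and output density

$$\phi(r)\big(1+c\sqrt\rho\,\operatorname{clip}(r)\big). \tag{14}$$

It resembles a Gaussian channel of SNR $\rho$, but its output under a uniform input is exactly standard Gaussian. For stream $k$ put

$$\hat\rho=\delta\hat\theta_k/\lambda^4,\qquad\rho=\delta\lambda^3\theta_k,\qquad\bar\xi=\lambda\sqrt{N\hat\rho}. \tag{15}$$

Then $\rho-\hat\rho=2\delta(R_k+\eta)/\lambda^4$, and (13) gives $\rho\le\delta\bar W$. In particular $\zeta\sqrt\rho\le1$, so (14) is a density.

**Lemma 5.** There is an absolute constant $\mu\in(0,1)$ such that each stream has a polar encoder and decoder with the following properties.

(a) The encoder maps $\mathbf r\in\mathbb R^N$, at least $MR_k/\ln2$ uniform message bits, and random bits to a codeword $\mathbf c\in\{\pm1\}^N$ and a header of at most $2N^{1-\mu}$ bits.

(b) If $\mathbf r$ is standard Gaussian, the law of $(\mathbf c,\mathbf r)$ is within total variation $N2^{-N^\mu/2}$ of the *product law*, under which $\mathbf c$ is uniform and $\mathbf r$ is its output through $\mathsf Q_{\hat\rho}$.

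(c) Suppose a uniform $\mathbf c$ is observed through a known symmetric memoryless channel of which $\mathsf Q_\rho$ is a degraded version. Given the header and the public frozen bits, which are functions of $\mathbf c$, the decoder recovers $\mathbf c$ and the message with error probability at most $N2^{-N^\mu}$.

The construction takes polynomial time and fails with probability $e^{-\Omega(N)}$.

*Proof:* See Appendix C. ∎

The next lemma lets this one code serve every decoder, however its observation is correlated with the encoder's.

**Lemma 6.** Let $r$ be the output of $\mathsf Q_{\hat\rho}$ with input $c$, and let $\omega$ be an independent standard Gaussian. Suppose
$$0\le\alpha\le\sqrt{\delta\bar W},\qquad|\beta|<1,\qquad\alpha+\beta\sqrt{\hat\rho}\ge\sqrt\rho .$$
Then $\mathsf Q_\rho$ is a degraded version of the channel

$$c\ \mapsto\ o=\alpha c+\beta r+\sqrt{1-\beta^2}\,\omega. \tag{16}$$

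*Proof:* See Appendix D. ∎

### B. Encoding

The owner generates codewords in the order of Theorem 3(a). Consider codeword $(k,i)$, generated from state $a$. For each of its layers $w$, let $j=i-w$ and
$$\hat L_w=\mathrm E[L_{k,w}|\mathcal K(a-j\mathbf 1)],\qquad\gamma_w=\mathrm E\hat L_w^2 .$$
Applying this linear estimator to the data of slot $j$ gives a vector $\hat{\boldsymbol\ell}_w\in\mathbb R^M$. The encoder proceeds as follows.

1. Stack the vectors $\hat{\boldsymbol\ell}_w/(\bar\xi\sqrt{1-\gamma_w})$ into $\mathbf v^\circ$. If $\|\mathbf v^\circ\|>1$, declare an *overload* and set $\mathbf v^\circ=\mathbf 0$. Append the coordinate $\sqrt{1-\|\mathbf v^\circ\|^2}$ to obtain a unit vector $\mathbf v$.
2. Take a fresh public matrix $\mathbf A$ with independent $\mathcal N(0,1)$ entries. It has one $M\times N$ block $\mathbf A_w$ per layer and one extra row. Feed $\mathbf r=\mathbf A^{\mathsf T}\mathbf v$ and the next message bits to the polar encoder to obtain $\mathbf c$.
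3. With $\tilde{\mathbf c}=\mathbf c/\sqrt N$, define the layers
$$\boldsymbol\ell_w=\sqrt{1-\gamma_w}\;\mathbf A_w\tilde{\mathbf c}. \tag{17}$$

Once all codewords are generated, the sequences $\mathbf u_k$ are formed by (8). Each stream has at least $N$ codewords, so it has room for its message. Unused message positions are filled with random bits.

### C. Control Bits

The *control string* of a stream consists of all its headers and all its boundary codewords. Its length is at most $\text{poly}\cdot N^{2-\mu}$. Put $t=N^{\mu/4}$.

The extra channel uses contain one window for each pair of a stream and an antenna. If the owner of the stream reaches the node of that antenna, the antenna sends the control string in that window. Each bit is sent as $\pm1$ and repeated $\lceil t^2/g_0\rceil$ times, while all other antennas are silent. Over a strong link, a bit is received wrongly with probability at most $e^{-t^2/2}$.

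By Lemma 3, node $\nu$ obtains the control strings of all streams in $\mathcal B_\nu$. The windows take at most $\text{poly}\cdot N^{2-\mu/2}\le\epsilon n$ channel uses.

### D. Decoding

The decoder follows the order of Theorem 3(b) and rebuilds the layers of known codewords by (17). Consider codeword $(k,i)$, reached from the decoder's state $a$, and put $\Gamma=\Gamma_k(a)\ge\theta_k$. Let $\check L_w$ be the decoder's conditional mean of $L_{k,w}$ in slot $i-w$, so that $\sum_w\mathrm E\check L_w^2=\Gamma$.

Stack the corresponding vectors into $\mathbf s$ and append a zero. With a fresh standard Gaussian vector $\boldsymbol\omega'$, form

$$\mathbf o=\sqrt\lambda\,\mathbf A^{\mathsf T}\mathbf s/\|\mathbf s\|+\sqrt\eta\,\boldsymbol\omega'. \tag{18}$$

Define the constants

$$\sigma=\sqrt{\frac M\Gamma}\sum_w\frac{\mathrm E\check L_w^2}{\sqrt{1-\gamma_w}},\qquad\beta_0=\frac1{\bar\xi}\sqrt{\frac M\Gamma}\sum_w\frac{\mathrm E[\hat L_w\check L_w]}{\sqrt{1-\gamma_w}} . \tag{19}$$

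The polar decoder is run on $\mathbf o$ for the channel (16) with

$$\alpha=\sqrt{\lambda/N}\,(\sigma-\beta_0\bar\xi),\qquad\beta=\sqrt\lambda\,\beta_0. \tag{20}$$

The likelihoods of (16) have closed forms in $\phi$ and the Gaussian distribution function.

## V. Error Analysis

We study the genie-aided system in which every decoded codeword and control bit is replaced by the true one. If no decision in that system is wrong, it coincides with the actual system. An event is *negligible* if its probability is at most $N^{O(1)}e^{-\Omega(t^2)}$, with absolute implied constants.

### A. Conditioning on the Encoder

For each codeword, $\mathbf v$ is determined before $\mathbf A$ is used. Hence $\mathbf r$ is standard Gaussian and independent of the past, and $\mathbf c$ depends on $\mathbf A$ only through $\mathbf r$. We may therefore generate the matrix as

$$\mathbf A=\mathbf v\mathbf r^{\mathsf T}+(\mathbf I-\mathbf v\mathbf v^{\mathsf T})\big(\mathbf g\tilde{\mathbf c}^{\mathsf T}+\mathbf A'(\mathbf I-\tilde{\mathbf c}\tilde{\mathbf c}^{\mathsf T})\big), \tag{21}$$

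where $\mathbf r$, $\mathbf g$ and $\mathbf A'$ are fresh independent standard Gaussian arrays. Put $\xi=\langle\mathbf r,\tilde{\mathbf c}\rangle$. Then

$$\mathbf A\tilde{\mathbf c}=\bar\xi\,\mathbf v+\mathbf g+\mathbf e,\qquad\mathbf e=\big(\xi-\bar\xi-\langle\mathbf v,\mathbf g\rangle\big)\mathbf v. \tag{22}$$

The signals of the genie-aided system involve $\mathbf A$ only through $\mathbf r$ and $\mathbf A\tilde{\mathbf c}$. Thus $\mathbf A'$ is independent of all these signals jointly.

Under the product law, the variables $c_jr_j$ are independent, have mean $\lambda\sqrt{\hat\rho}$, and have density at most $2\phi$. They are therefore sub-Gaussian with an absolute constant. Also, $\langle\mathbf v,\mathbf g\rangle$ is standard Gaussian. By Lemma 5(b), outside a negligible event every codeword satisfies

$$|\xi-\bar\xi|\le t,\qquad\|\mathbf e\|\le2t. \tag{23}$$

### B. Second Moments

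**Lemma 7.** Outside a negligible event there is no overload, and the following holds in every slot. If $V,V'$ are linear combinations of sources, noises and layers, and $\mathbf y,\mathbf y'\in\mathbb R^M$ are the corresponding vectors in that slot, then

$$\big|\langle\mathbf y,\mathbf y'\rangle/M-\mathrm E[VV']\big|\le\upsilon\sqrt{\mathrm EV^2\,\mathrm EV'^2},\qquad\upsilon=\text{poly}\cdot t/\sqrt N. \tag{24}$$

*Proof:* Fix a slot. In the single-letter model, start from an orthonormal basis of the sources and noises. Then list the layers in the order in which they are generated in this slot, and write each as

$$L_{k,w}=\hat L_w+\sqrt{1-\gamma_w}\,G_{k,w}. \tag{25}$$

Given $O_\nu$, the layers of node $\nu$ are independent of the sources, the noises and the layers of earlier nodes. So (25) is the Gram–Schmidt procedure, and the variables $G_{k,w}$ extend the orthonormal basis. The full basis has $D\le2\bar W$ elements.

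Let $\boldsymbol\Omega$ be the $M\times D$ matrix whose columns are the realized source and noise basis vectors, together with the blocks $\mathbf g_w+\mathbf e_w$ from (22) that belong to this slot. Without the terms $\mathbf e_w$, its entries are independent standard Gaussians. The singular values of such a matrix lie in $\sqrt M\pm(\sqrt D+t)$ except with probability $2e^{-t^2/2}$ [25]. By (23), the terms $\mathbf e_w$ move them by at most $2t\sqrt D$. Hence $\|\boldsymbol\Omega^{\mathsf T}\boldsymbol\Omega/M-\mathbf I\|\le\upsilon$, and a union bound gives this for all slots.

For a codeword without overload, (17) and (22) give
$$\boldsymbol\ell_w=\hat{\boldsymbol\ell}_w+\sqrt{1-\gamma_w}\,(\mathbf g_w+\mathbf e_w),$$
which is the recursion (25). Until the first overload, every realized vector therefore equals $\boldsymbol\Omega$ times the coordinate vector of its single-letter variable, and (24) holds for these vectors. At the next codeword, $\sum_w\gamma_w\le\hat\theta_k$ by Theorem 3(a), so

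$$\frac M{\bar\xi^2}\sum_w\frac{\gamma_w}{1-\gamma_w}\le\frac{\delta\hat\theta_k}{\lambda^3\hat\rho}=\lambda . \tag{26}$$

Thus $\|\mathbf v^\circ\|^2\le(1+\upsilon)\lambda\le1$, since $\upsilon\le\eta$. By induction no overload occurs. ∎

The error in (24) is relative and does not involve the gains. This is why large SNRs and small distortions enter the block length only through $\Lambda$.

### C. Decoding Errors

**Lemma 8.** Each decoding step fails with negligible probability.

*Proof:* We first check the hypotheses of Lemma 6. By (26) and the Cauchy–Schwarz inequality, $|\beta_0|\le\sqrt\lambda$. Also $\sqrt{M\Gamma}\le\sigma\le\sqrt{M\Gamma/\lambda}$, and $\Gamma\ge\theta_k$ gives $\sqrt{\lambda\delta\Gamma}\ge\sqrt\rho/\lambda$. Hence

$$\alpha+\beta\sqrt{\hat\rho}=\sqrt{\lambda/N}\,\sigma+\eta\beta\sqrt{\hat\rho}\ge(1/\lambda-\eta)\sqrt\rho\ge\sqrt\rho .$$

This also shows $\alpha\ge0$. Since $\Gamma\le\eta\bar W$, we have $\alpha\le2\sqrt{\delta\Gamma}\le\sqrt{\delta\bar W}$.

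Next we compare $\mathbf o$ with an output of (16). Put $\tilde{\mathbf s}=\mathbf s/\|\mathbf s\|$ and $\beta'=\langle\mathbf v,\tilde{\mathbf s}\rangle$. By (21),

$$\mathbf A^{\mathsf T}\tilde{\mathbf s}=\beta'\mathbf r+\big(\langle\mathbf A\tilde{\mathbf c},\tilde{\mathbf s}\rangle-\beta'\xi\big)\tilde{\mathbf c}+\sqrt{1-\beta'^2}\,(\mathbf I-\tilde{\mathbf c}\tilde{\mathbf c}^{\mathsf T})\boldsymbol\omega. \tag{27}$$

Here $\boldsymbol\omega$ is $\mathbf A'^{\mathsf T}$ applied to the unit vector along $\tilde{\mathbf s}-\beta'\mathbf v$. It is standard Gaussian and independent of $(\mathbf c,\mathbf r)$.

Sum (24) over the slots of the codeword and use $\mathrm E[L_{k,w}\check L_w]=\mathrm E\check L_w^2$. This gives
$$\beta'=\beta_0+O(\upsilon),\qquad\langle\mathbf A\tilde{\mathbf c},\tilde{\mathbf s}\rangle=\sigma+O\big(\upsilon\sqrt{M\bar W}\big).$$
Outside a negligible event we also have (23), $\|\mathbf r\|,\|\boldsymbol\omega\|\le2\sqrt N$, and $|\langle\tilde{\mathbf c},\boldsymbol\omega\rangle|\le t$. Define
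$$\mathbf x=\sqrt\lambda\,\mathbf A^{\mathsf T}\tilde{\mathbf s},\qquad\mathbf x^*=\alpha\mathbf c+\beta\mathbf r+\sqrt{\lambda(1-\beta_0^2)}\,\boldsymbol\omega .$$
Since $1-\beta_0^2\ge\eta$, a term-by-term comparison in (27) gives $\|\mathbf x-\mathbf x^*\|\le\Delta$ with $\Delta=\text{poly}\cdot t$.

Under the product law, $\mathbf x^*+\sqrt\eta\,\boldsymbol\omega'$ is exactly an output of the memoryless channel (16). By Lemmas 5 and 6, the decoder fails on this input with probability at most $P^*=2N2^{-N^\mu/2}$.

The difference $\mathbf x-\mathbf x^*$ may depend on everything except $\boldsymbol\omega'$. Condition on everything else, and let $\mathcal X$ be the set of inputs on which the decoder fails. The likelihood ratio of $\mathcal N(\mathbf x,\eta\mathbf I)$ to $\mathcal N(\mathbf x^*,\eta\mathbf I)$ has second moment $\exp(\|\mathbf x-\mathbf x^*\|^2/\eta)$. By the Cauchy–Schwarz inequality,

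$$\Pr(\mathbf x+\sqrt\eta\,\boldsymbol\omega'\in\mathcal X)\le e^{\|\mathbf x-\mathbf x^*\|^2/(2\eta)}\,\Pr(\mathbf x^*+\sqrt\eta\,\boldsymbol\omega'\in\mathcal X)^{1/2}.$$

After averaging, the failure probability is at most a negligible term plus $e^{\Delta^2/(2\eta)}\sqrt{P^*}$. The latter is $\exp\big(\text{poly}\cdot N^{\mu/2}-\Omega(N^\mu)\big)$, which is negligible. ∎

### D. Proof of Theorem 1

There are $N^{O(1)}$ decoding steps and control bits. By Lemmas 5, 7 and 8 and Section IV-C, the total failure probability is at most $N^{O(1)}e^{-\Omega(N^{\mu/2})}\le\exp(-n^{c_0})$.

Outside this event, node $\nu$ knows every codeword of $\mathcal B_\nu\supseteq\mathcal D_\nu$, either by decoding or from a control string. This proves part 1. Summing (24) over the slots with $\upsilon\le\epsilon$ proves part 2.

The algorithms consist of submodular minimization, linear estimation in dimension poly, products with matrices of size at most $(M\bar W+1)\times N$, and polar construction and recursions. All take polynomial time. ∎

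## VI. Applications

### A. Universality

A *listener* is a node that has no input, owns no codebook and is not continued by another node.

**Corollary 1.** For fixed $K,\Lambda,\epsilon$ and $n$, the operations of all other nodes do not depend on the listeners. Theorem 1 holds, with this one code, for each listener whose addition keeps the size at most $K$, the range at most $\Lambda$ and the margin $\epsilon$.

*Proof:* The parameters (7), the reduction in Appendix A, the encoding orders and the control windows do not involve listeners. ∎

The error bound applies to each listener separately. There may be exponentially many listeners, or a continuum as in a compound channel.

### B. Examples

The following designs have no ancestors. In each case, Theorem 1 gives a code whose cost is polynomial in the size, the range and $1/\epsilon$.

*Hybrid source-channel coding* [5]. Sender $k$ chooses $U_k$ from $S_k$ and transmits a linear function of $(S_k,U_k)$. Take $R_k=0$ and $\hat R_k=I(U_k;S_k)$. For a receiver with observation $Y$ that decodes a set $\mathcal B$, condition (4) becomes
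$$I(U_T;S_T|U_{\mathcal B\setminus T})+\epsilon|T|\le I(U_T;Y|U_{\mathcal B\setminus T}),\qquad T\subseteq\mathcal B .$$
Any numbers of senders and receivers are allowed.

*Distributed source coding.* In the previous example, let $U_k=(V_k,X_k)$, where $X_k$ is independent and is sent over a separate Gaussian link of capacity $C_k$. For a receiver with side information $S_0$, we obtain the Berger–Tung conditions
$$I(V_T;S_T|V_{\mathcal B\setminus T},S_0)+\epsilon|T|\le\sum_{k\in T}C_k .$$

*Multiple descriptions.* One encoder observes $S$ and owns codebooks $(V_k,X_k)$, with links as above. Take $R_k=0$ and $\hat R_k=C_k-\epsilon$. Condition (3) becomes
$$\sum_{k\in T}(C_k-\epsilon)\ge\sum_{k\in T}h(V_k)-h(V_T|S)\quad\text{for all }T .$$
Condition (4) holds automatically for a receiver that hears any subset of the links and decodes that subset. By Corollary 1, the exponential number of subsets does not affect the encoding cost.

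*Relaying.* Let $U_k=(\hat Y_k,X_k)$, where $\hat Y_k$ is a noisy version of $Y_k$ and $X_k$ is independent. With $\hat R_k=I(Y_k;\hat Y_k)$, condition (4) is the noisy network coding inequality [6] with margin $\epsilon$. Other nodes of the same design may decode, precode or forward analog signals.

### C. The Vector Broadcast Channel

Consider $Y_k=H_kX+Z_k$ with total transmit power one. Let $X=\sum_kB_kV_k$, where the $V_k$ are independent standard Gaussian vectors of the same dimension as $X$ and $\sum_k\|B_k\|_F^2\le1$. The dirty-paper rates are $R_k^*=I(V_k;Y_k|V_1,\dots,V_{k-1})$. Over all such matrices and user orders, their convex hull is the capacity region [26].

**Corollary 2.** Given the matrices $B_k$, the rates $\max(R_k^*-\epsilon,0)$ are achievable with public randomness and error probability at most $\exp(-n^{\Omega(1)})$. Block length and number of operations are polynomial in the numbers of users and antennas, in $\ln(2+\max_k\|H_k\|)$, and in $1/\epsilon$.

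*Proof:* We use Costa's auxiliary variables [27]. Put $J_k=H_k\sum_{l<k}B_lV_l$, and define $F_k$ by $\mathrm E[V_k|Y_k-J_k]=F_k(Y_k-J_k)$. Then $\|F_k\|\le1$. Take
$$U_k=V_k+F_kJ_k,\qquad\hat R_k=I(U_k;U_1,\dots,U_{k-1}).$$
The chain rule gives (3). Since $U_k-F_kY_k$ is independent of $Y_k$, we have $I(U_k;Y_k)=\hat R_k+R_k^*$. Both summands are at most $\frac12\dim(X)\ln(1+\|H_k\|^2)$, so the range has a polynomial bound $\Lambda\ge1$.

Apply Theorem 1 with margin $\epsilon'=\epsilon/(3\Lambda)$ and $R_k=\max(R_k^*-\epsilon',0)$. Users with $R_k=0$ decode nothing. Pad the block with silence to $\lceil(1+2\epsilon')n\rceil$ uses. On the success event the power constraint then holds, and the transmitter stays silent whenever it would be violated. The total rate loss per user is at most $\epsilon$. ∎

## VII. Conclusions

For jointly Gaussian designs with a positive margin on acyclic networks with white noise, the covering and packing inequalities are sufficient for polynomial-time coding. Analog spatial coupling converts the simultaneous inequalities into sequential orders. Compression converts every step of those orders into one low-SNR binary problem.

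The result does not cover non-Gaussian auxiliary variables or schemes whose gains come from algebraic structure. Correlated noises and external additive states are also excluded, because our control links rely on independent unit-variance noise. Removing that restriction, and lowering the degree of the polynomial, remain open.

## Appendix A: Proof of Lemma 1

An invertible linear change of a single $U_k$ leaves (3)–(5) unchanged, so assume that each $U_k$ has identity covariance. Subtract $\frac12\ln(2\pi e)$ per scalar variable from all entropies; these constants cancel in (3)–(5). Then $h(U_k)=0$, and every conditional entropy of entries of the vectors $U_k$ is at most zero.

The range bound shows that any collection of entries of $U_{\mathcal E_\nu}$ has entropy at least $-\Lambda$ given $O_\nu$ and any other entries of $U_{\mathcal E_\nu}$. Hence
$$\kappa_k=h(U_k|U_{\mathcal P_k})-\hat R_k\in[-2\Lambda,0].$$
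Conditions (3) and (4) read

$$\kappa(T)\le h(U_T|O_\nu),\qquad h(U_T|U_{\mathcal B_\nu\setminus T},Y_\nu)\le\kappa(T)-R(T)-\epsilon|T|. \tag{28}$$

Let $\tau=e^{-4K\Lambda}$, let $m_k=\dim U_{\mathcal P_k}$, and let $G_k$ be fresh standard Gaussian vectors. Define a design without ancestors by

$$U_k'=(U_k,\ U_{\mathcal P_k}+\tau G_k),\qquad\kappa_k'=\kappa_k+m_k\ln\tau,\qquad\hat R_k'=h(U_k')-\kappa_k' .$$

The message rates, the sets of codebooks and the linear maps stay the same. By closedness, the owner can form $U_k'$. Also by closedness, the new observations $O_\nu'$ and $Y_\nu'$ are equivalent to the old ones together with independent vectors $G_k$. We verify (28) for the new design without any closedness restriction on $T$.

*Covering.* If $\mathcal I_\nu\cup\mathcal D_\nu\cup T$ is closed, then
$$h(U_T'|O_\nu')=h(U_T|O_\nu)+m(T)\ln\tau\ge\kappa'(T).$$
Otherwise $U_T'$ contains a noisy copy of an entry $V$ of $U_{\mathcal E_\nu\setminus T}$. Each of the other copies contributes at least $\ln\tau$ to the entropy, so
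$$h(U_T'|O_\nu')\ge h(U_T,V|O_\nu)+(m(T)-1)\ln\tau\ge m(T)\ln\tau\ge\kappa'(T).$$
The case $T=\{k\}$ also shows that $\hat R_k'\ge0$.

*Packing.* Since $\mathcal I_\nu\cup\mathcal B_\nu$ is closed,
$$h(U_T'|U'_{\mathcal B_\nu\setminus T},Y_\nu')=h(U_T|U'_{\mathcal B_\nu\setminus T},Y_\nu')+m(T)\ln\tau .$$
If $\mathcal I_\nu\cup(\mathcal B_\nu\setminus T)$ is closed, the primes on the right can be dropped and (28) applies. Otherwise the conditioning includes a noisy copy of an entry of $U_T$. The entropy on the right is then at most
$$\ln\tau=-4K\Lambda\le\kappa(T)-R(T)-\epsilon|T| .$$

The new size is at most $2K^2$. Since $h(U_k')\le\frac12m_k\ln2$, the identities above bound the new range by $7K^3\Lambda$. Whitening each $U_k'$ completes the reduction. The conclusions of Theorem 1 for the new design contain those for the old one. ∎

## Appendix B: Proof of Lemma 3

Use induction on $\nu$. Let $\mathcal A$ be the set of nodes that reach $\nu$. Suppose that the set $T$ of codebooks in $\mathcal B_\nu$ owned outside $\mathcal A$ is nonempty, and put $T_j=T\cap\mathcal E_j$. Combining (6) with (3) for the sets $T_j$ gives

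$$h(U_T|U_{\mathcal B_\nu\setminus T},Y_\nu)\le\sum_{j\notin\mathcal A}h(U_{T_j}|O_j)-\epsilon/2. \tag{29}$$

Let $\Xi$ collect the innovations of the nodes outside $\mathcal A$. Let $\Theta$ collect the sources, the noises outside $\mathcal A$, and the innovations inside $\mathcal A$. For $j\in\mathcal A$ define
$$\tilde Y_j=\sum_{l<j,\ l\notin\mathcal A}H_{jl}X_l+Z_j .$$
No link entering $\mathcal A$ is strong, so each entry of $\tilde Y$ has variance at most $1+K^2g_0$. Given $\Xi$, $\Theta$ and the earlier $\tilde Y_l$, all inputs before node $j$ are determined. Hence $h(\tilde Y|\Xi,\Theta)=h(Z_{\mathcal A})$, and

$$I(\Xi;\tilde Y|\Theta)\le\tfrac K2\ln(1+K^2g_0)\le\epsilon/4 .$$

By the induction hypothesis, nodes of $\mathcal A\setminus\{\nu\}$ decode only codebooks owned in $\mathcal A$. Nodes of $\mathcal A$ continue only nodes of $\mathcal A$. Therefore $(U_{\mathcal B_\nu\setminus T},Y_\nu)$ is a function of $(\tilde Y,\Theta)$.

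For $j\notin\mathcal A$, let $\Xi_{<j}$ be the part of $\Xi$ before node $j$. The observation $O_j$ and all earlier auxiliary vectors are functions of $(\Xi_{<j},\tilde Y,\Theta)$. Moreover, $U_{T_j}$ is a linear function of $O_j$ plus a subvector of $\Xi_j$ whose entropy is $h(U_{T_j}|O_j)$. Consequently,

$$\begin{aligned}h(U_T|U_{\mathcal B_\nu\setminus T},Y_\nu)&\ge\sum_{j\notin\mathcal A}h(U_{T_j}|\Xi_{<j},\tilde Y,\Theta)\\&\ge\sum_{j\notin\mathcal A}\big[h(U_{T_j}|O_j)-I(\Xi_j;\tilde Y|\Xi_{<j},\Theta)\big]\\&\ge\sum_{j\notin\mathcal A}h(U_{T_j}|O_j)-\epsilon/4 .\end{aligned}$$

This contradicts (29). ∎

## Appendix C: Proof of Lemma 5

For a binary-input symmetric channel, let $\mathsf Z$ be the Bhattacharyya parameter and $\mathsf H$ the conditional entropy of a uniform input, in bits. We use the following facts from [9]–[11].

- We have $\mathsf Z^2\le\mathsf H\le\mathsf Z$. A polarization step preserves the mean of $\mathsf H$ and preserves degradation.
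- Each of $\mathsf Z$ and $1-\mathsf Z^2$ is bounded by its square on one branch of a step and by its double on the other.
- A step multiplies the mean of $\sqrt{\mathsf H(1-\mathsf H)}$ by at most an absolute constant below one [11, Lemma 8]. This extends from finite to general output alphabets by quantizing the output and taking limits.
- The error probability of successive cancellation is at most the sum of $\mathsf Z$ over the unknown positions.

*Polarized sets.* By the first and third facts, there is an absolute $a\in(0,1]$ with the following property for all large $q$. After $q$ steps, all but a fraction $2^{-aq}$ of the channels have $\min(\mathsf Z,1-\mathsf Z^2)\le2^{-aq}/4$. Choose the least $q$ for which $q'=\log_2N-q\le aq/2$. Then $q'=\Omega(\log N)$.

Each $\mathsf Z$ is the mean of a $[0,1]$-valued variable that can be sampled by the polar recursion. With $N^3$ samples each, all level-$q$ values are estimated within $2^{-aq}/8$, except with probability $e^{-\Omega(N)}$. Accept a channel if its estimated $\mathsf Z$ or $1-\mathsf Z^2$ is at most $2^{-aq}/2$. All but a fraction $2^{-aq}$ of the channels are accepted, and for these the true value is at most $2^{-aq}$.

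Suppose $s$ of the remaining $q'$ steps square this value. Its final negative binary logarithm is then at least $2^s(aq-q')\ge2^s$. By Hoeffding's inequality, $s\ge q'/4$ on all but a fraction $e^{-q'/8}$ of the branches.

For an absolute $\mu>0$, each of our channels $\mathsf Q$ thus has computable sets $\mathcal G(\mathsf Q)$ and $\mathcal F(\mathsf Q)$ that together miss at most $N^{1-\mu}$ positions. On them,
$$\mathsf Z\le2^{-N^\mu}\ \text{ on }\mathcal G(\mathsf Q),\qquad1-\mathsf Z^2\le2^{-N^\mu}\ \text{ on }\mathcal F(\mathsf Q).$$

*The code.* Let $\mathcal G=\mathcal G(\mathsf Q_\rho)$ and $\mathcal F=\mathcal F(\mathsf Q_{\hat\rho})$. Positions in $\mathcal F\cap\mathcal G$ hold message bits, and positions in $\mathcal F\setminus\mathcal G$ hold public uniform bits. Each position outside $\mathcal F$ is sampled from its conditional law, under the product law, given $\mathbf r$ and the earlier positions. The polar transform then gives $\mathbf c$. The header lists the bits outside $\mathcal F\cup\mathcal G$.

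A random sign flip of the output degrades $\mathsf Q_\rho$ to $\mathsf Q_{\hat\rho}$. Hence $\mathcal G(\mathsf Q_{\hat\rho})$ and $\mathcal F(\mathsf Q_\rho)$ are disjoint, and the header has at most $2N^{1-\mu}$ bits.

The capacity of $\mathsf Q_\rho$ is
$$I(\mathsf Q_\rho)=\sum_{j\ge1}\frac{\rho^j\,\mathrm E[\operatorname{clip}(G)^{2j}]}{2j(2j-1)},$$
and $\mathrm E[\operatorname{clip}(G)^2]\ge\lambda^2$ by the Cauchy–Schwarz inequality. Conservation of entropy gives

$$|\mathcal F\cap\mathcal G|\ln2\ge N\big(I(\mathsf Q_\rho)-I(\mathsf Q_{\hat\rho})\big)-4N^{1-\mu}\ge M(R_k+\eta)-4N^{1-\mu}\ge MR_k .$$

This proves (a).

For (b), the marginal law of $\mathbf r$ is already correct. Replacing the conditional law of one position by a uniform bit costs at most $\frac12\sqrt{1-\mathsf Z^2}$ in total variation. Summing over $\mathcal F$ gives the bound.

For (c), all positions outside $\mathcal G$ are known. Upgrading the channel can only decrease $\mathsf Z$ on $\mathcal G$. ∎

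## Appendix D: Proof of Lemma 6

For a binary-input symmetric channel with uniform input, let $D$ be the conditional mean of the input given the output. One such channel is a degraded version of another if and only if its value of $\mathrm E(|D|-x)_+$ is no larger for every $x\in[0,1]$ [28, Theorem 4.76].

Put $e_\zeta=\mathrm E(|G|-\zeta)_+$. The density of $|G|$ is below one, so $\Pr(|G|>\zeta+y)\ge\eta-y$ and $e_\zeta\ge\eta^2/2$. Write $x=y\sqrt\rho$. For $\mathsf Q_\rho$, the quantity to be compared vanishes when $y>\zeta$. For $0\le y\le\zeta$ it equals

$$\sqrt\rho\,\big(\mathrm E(|G|-y)_+-e_\zeta\big). \tag{30}$$

For the channel (16), let $f(o)=\operatorname{sign}(o)\,1\{|o|>y\}$. Since $(|D|-x)_+\ge Df(o)-x|f(o)|$, symmetry gives
$$\mathrm E(|D|-x)_+\ge\mathrm E\big[f(o)-x|f(o)|\ \big|\ c=1\big].$$
Let $G,G'$ be standard Gaussians with correlation $\beta$. For any bounded $\chi$,
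$$\mathrm E[\chi(o)|c=1]=\mathrm E\big[\chi(\alpha+G)\big(1+\sqrt{\hat\rho}\operatorname{clip}(G')\big)\big].$$

Let $\psi(u)=\mathrm Ef(u+G)$. Then $\psi(0)=0$, $\psi'(u)=\mathrm E[Gf(u+G)]$, and $|\psi''|\le\mathrm E|G^2-1|<1$. Also $\mathrm E[G'f(\alpha+G)]=\beta\psi'(\alpha)$ and $\mathrm E|G'-\operatorname{clip}(G')|=e_\zeta$. Therefore

$$\mathrm E[f(o)|c=1]\ge(\alpha+\beta\sqrt{\hat\rho})\,\psi'(0)-\alpha^2/2-\sqrt{\hat\rho}\,(\alpha+e_\zeta).$$

By sign symmetry, $\mathrm E[|f(G)|\operatorname{clip}(G')]=0$. The event $|G|\le y<|\alpha+G|$ has probability at most $\alpha/2$, and the weight $1+\sqrt{\hat\rho}\operatorname{clip}(G')$ lies in $[0,2]$. Hence
$$\mathrm E\big[|f(o)|\ \big|\ c=1\big]\le\Pr(|G|>y)+\alpha .$$
Finally, $\psi'(0)\ge0$ and $\psi'(0)-y\Pr(|G|>y)=\mathrm E(|G|-y)_+$. Combining these bounds, $\mathrm E(|D|-x)_+$ exceeds (30) by at least

$$(\sqrt\rho-\sqrt{\hat\rho})\,e_\zeta-\frac{\alpha^2}2-\alpha(1+\zeta)\sqrt\rho\ \ge\ \frac{\eta^3}2\sqrt{\frac\delta{\bar W}}-\frac{2\delta\bar W}\eta .$$

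Here we used $\rho-\hat\rho\ge2\eta\delta$, $\rho\le\delta\bar W$ and $\zeta\le1/\eta$. The right side is nonnegative when $\delta\le\eta^8/(16\bar W^3)$. This holds because $\delta\le\bar W^{-11}$ and $\eta\ge3/\bar W$. ∎
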